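# A SHORT PROOF OF GLOBAL CONVERGENCE FOR THE HYBRID DY–CD–HS METHOD WITH POWELL RESTARTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the convergence theorem of Hallal, Belloufi and Sellami for their hybrid conjugate gradient algorithm, which uses Powell restarts and a strong Wolfe line search with $\sigma<5/11$. Under their assumptions, a bounded level set and a Lipschitz gradient near it, we obtain $\liminf\|g_k\|=0$ for arbitrary convex weights. The proof rests on one telescoping identity and uses no external convergence result. Two examples show that neither the bounded level set nor the restart can be omitted.

**Mathematics Subject Classification.** 65K05, 90C06, 90C30.

**Keywords.** Hybrid conjugate gradient method, Powell restart, strong Wolfe line search, global convergence.

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be continuously differentiable. To solve

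$$\min\{f(x):x\in\mathbb R^n\},\tag{1}$$

a conjugate gradient method starts from a point $x_0$ and iterates

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_ks_k.\tag{2}$$

Here $\alpha_k>0$, $g_k=\nabla f(x_k)$ and $s_k=x_{k+1}-x_k$. We write $y_k=g_{k+1}-g_k$ and use the Euclidean norm. The Dai–Yuan [6], conjugate descent [8] and Hestenes–Stiefel [13] coefficients are

$$\beta_k^{DY}=\frac{\|g_{k+1}\|^2}{s_k^Ty_k},\qquad \beta_k^{CD}=\frac{\|g_{k+1}\|^2}{-s_k^Tg_k},\qquad \beta_k^{HS}=\frac{g_{k+1}^Ty_k}{s_k^Ty_k}.\tag{3}$$

Andrei [1] studied convex combinations of HS and DY. Hallal, Belloufi and Sellami [12] combined all three coefficients and used the restart test of Powell [14]. Their main result [12, Theorem 4.2] is that $\liminf\|g_k\|=0$.

Their argument treats descent in seven cases, bounds $\|d_k\|$, and then applies a theorem of Dai *et al.* [2]. The bound on $\|d_k\|$ has a gap. It replaces the denominator $|s_k^Tg_k|$ by $C\|g_k\|^2$, whereas descent gives only $|s_k^Tg_k|\ge C\alpha_k\|g_k\|^2$, and no lower bound on $\alpha_k$ is proved. Example 5.2 shows that the estimates invoked at that step do not bound $\|d_k\|$.

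The closest complete argument we know is that of Gilbert and Nocedal [9, Section 4], of which Hager and Zhang [10] give a variant. It applies here once one checks that the restarted coefficient is nonnegative, gives sufficient descent and has their Property (∗). It has four parts:

1. Zoutendijk's summability condition [15].
2. Square summability of the changes in the unit directions $u_k=d_k/\|d_k\|$.
3. A growth estimate for $\|d_k\|$, showing that suitable blocks of iterations contain many long steps.
4. An estimate of the displacement over such a block.

We borrow from [9] the idea that long steps in slowly turning directions cannot stay in a bounded set, together with the normalized recurrence for $u_k$. Our first estimates are the usual ones behind Zoutendijk's condition. Powell's test also enters the convergence analysis of a modified Beale–Powell method by Dai and Yuan [5], and we claim no novelty for the observation that short steps trigger it.

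The simplification is to follow the single number $x_k^Tu_k$. Its increment is the step length plus an error that vanishes as soon as $u_{k+1}-u_k\to0$. Combined with the restart test, this removes the summability lemmas, the growth estimate, the counting of long steps and the blocks.

Section 2 states the algorithm. Sections 3 and 4 contain the whole proof. Section 5, on which the proof does not depend, examines the hypotheses, and Section 6 concludes.

## 2. The hybrid conjugate gradient method

The hybrid coefficient is

$$\beta_k^{\mathrm{HDYCDHS}}=\lambda_k\beta_k^{DY}+\theta_k\beta_k^{CD}+(1-\lambda_k-\theta_k)\beta_k^{HS},\qquad \lambda_k,\theta_k\ge0,\quad\lambda_k+\theta_k\le1.\tag{4}$$

In [12], $\theta_k\in[0,1]$ and $t>0$ are parameters, and the Dai–Liao conjugacy condition [3] leads to

$$\lambda_k=\frac{\theta_k\left(g_{k+1}^Ty_k-\beta_k^{CD}s_k^Ty_k\right)-t\,s_k^Tg_{k+1}}{g_{k+1}^Tg_k}.\tag{5}$$

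This value is truncated to meet the constraints in (4), and $\lambda_k=0$ if the denominator vanishes. Our theorems hold for all weights allowed in (4).

The stepsize satisfies the strong Wolfe conditions

$$f(x_{k+1})-f(x_k)\le\delta\alpha_kg_k^Td_k,\tag{6}$$

$$|g_{k+1}^Td_k|\le-\sigma g_k^Td_k,\tag{7}$$

where $0<\delta\le\sigma<5/11$.

**Algorithm 1** ([12]).

- **Step 1.** Choose $x_0$, and set $d_0=-g_0$ and $k=0$.
- **Step 2.** Find $\alpha_k>0$ satisfying (6) and (7), and set $x_{k+1}=x_k+\alpha_kd_k$.
- **Step 3.** If Powell's test
$$|g_{k+1}^Tg_k|\ge0.2\|g_{k+1}\|^2\tag{8}$$
holds, restart by setting $\beta_k=0$. Otherwise set $\beta_k=\beta_k^{\mathrm{HDYCDHS}}$.
- **Step 4.** Set $d_{k+1}=-g_{k+1}+\beta_ks_k$, increase $k$ by one and return to Step 2.

The algorithm stops if a gradient vanishes, so we consider infinite runs with $g_k\ne0$ for all $k$.

## 3. The sufficient descent property

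The estimate used for HS in [7] and [12, Theorem 3.1, Case 03] covers all three coefficients at once.

**Theorem 3.1.** *Let $C=1-\dfrac{1.2\,\sigma}{1-\sigma}$, which lies in $(0,1)$ since $0<\sigma<5/11$. For every $k$, Algorithm 1 satisfies $\beta_k\ge0$ and*

$$g_k^Td_k\le-C\|g_k\|^2.\tag{9}$$

*Proof.* Inequality (9) is clear for $k=0$. Assume it for $k$, so that $\tau=-g_k^Ts_k>0$. At a restart, $\beta_k=0$ and (9) is clear for $k+1$. Otherwise (8) fails, which means that

$$0.8\|g_{k+1}\|^2<g_{k+1}^Ty_k<1.2\|g_{k+1}\|^2.\tag{10}$$

By (7), $|g_{k+1}^Ts_k|\le\sigma\tau$, and hence $s_k^Ty_k\ge(1-\sigma)\tau$. Each fraction in (3) therefore has numerator in $(0,\,1.2\|g_{k+1}\|^2]$ and denominator at least $(1-\sigma)\tau$. So their convex combination satisfies $0<\beta_k\tau\le1.2\|g_{k+1}\|^2/(1-\sigma)$, and

$$g_{k+1}^Td_{k+1}\le-\|g_{k+1}\|^2+\sigma\beta_k\tau\le-C\|g_{k+1}\|^2.\qquad\square$$

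## 4. The convergence analysis

We work under the two standing assumptions of [12, Section 4].

**H1.** The set $\mathcal H=\{x:f(x)\le f(x_0)\}$ is bounded.

**H2.** On a neighborhood of $\mathcal H$, the gradient $\nabla f$ is Lipschitz with constant $K>0$.

**Theorem 4.1.** *Under H1 and H2, Algorithm 1 satisfies*

$$\liminf_{k\to\infty}\|g_k\|=0.$$

*Proof.* Suppose instead that $\|g_k\|\ge\varepsilon>0$ for all $k$. By (9), $d_k\neq0$, so we may put

$$u_k=\frac{d_k}{\|d_k\|},\qquad r_k=\frac{g_k}{\|d_k\|}.$$

By (6) and (9), the values $f(x_k)$ decrease. The iterates thus lie in the compact set $\mathcal H$, and $f(x_k)$ converges. Combining (9) first with (6), and then with (7) and H2, gives

$$\delta C\varepsilon^2\alpha_k\le f(x_k)-f(x_{k+1}),\qquad (1-\sigma)C\|g_k\|^2\le y_k^Td_k\le K\alpha_k\|d_k\|^2.\tag{11}$$

The first estimate gives $\alpha_k\to0$, and the second then gives $r_k\to0$.

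*The steps stay long.* A restart makes $\|r_{k+1}\|=1$, so there is none for large $k$. For such $k$, (10) and H2 give $0.8\|g_{k+1}\|^2\le K\|g_{k+1}\|\|s_k\|$. Hence $\|s_k\|\ge0.8\,\varepsilon/K$.

*The turns tend to zero.* Dividing the recurrence for $d_{k+1}$ by $\|d_{k+1}\|$ gives $u_{k+1}+r_{k+1}=c_ku_k$, where $c_k\ge0$ because $\beta_k\ge0$. Taking norms shows that $c_k\to1$. Hence $u_{k+1}-u_k\to0$.

Since $s_k^Tu_k=\|s_k\|$ and the iterates are bounded, it follows that

$$x_{k+1}^Tu_{k+1}-x_k^Tu_k=\|s_k\|+x_{k+1}^T(u_{k+1}-u_k)\ge\frac{0.8\,\varepsilon}{K}-o(1).\tag{12}$$

Thus $\|x_k\|\ge x_k^Tu_k\to\infty$, contradicting H1. $\square$

In particular, a stopping test $\|g_k\|<\epsilon$ with $\epsilon>0$, as used in [12], is met after finitely many iterations.

**Remark 4.2.** For continuously differentiable $f$, Theorem 4.1 holds under H1 alone. Indeed, $\nabla f$ is bounded and uniformly continuous on $\mathcal H$, and this suffices at both places where H2 was used.

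First, suppose that $\|r_k\|\ge\eta>0$ along a subsequence. Along it, $\|s_k\|\le\alpha_k\|g_k\|/\eta\to0$, so $y_k\to0$. But the lower bound on $y_k^Td_k$ in (11) gives $\|y_k\|\ge(1-\sigma)C\varepsilon\eta$, a contradiction. Hence $r_k\to0$.

Second, (10) gives $\|y_k\|\ge0.8\,\varepsilon$ for large $k$, which keeps $\|s_k\|$ bounded away from zero.

## 5. The role of the hypotheses

The wording of [12, Theorem 4.2] repeats neither H1 nor the restart. Both belong to its setting and are used in its proof, the restart through the descent theorem. The examples below show that the statement is false if either is omitted, so Theorem 4.1 loses nothing by naming them. In both, $x=(a,b)\in\mathbb R^2$, $\delta=0.1$ and $\sigma=0.4$.

**Example 5.1 (without H1).** The function $f(x)=a^2/2+b$ satisfies H2. Starting at $x_0=(1/\sqrt2,0)$, take $d_k=-g_k$ and $\alpha_k=2$. Then

$$g_k=\left((-1)^k/\sqrt2,\,1\right),\qquad\|g_k\|^2=\tfrac32,\qquad g_{k+1}^Tg_k=\tfrac12,\qquad f(x_{k+1})=f(x_k)-2.$$

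So (6), (7) and (8) hold at every step. This is a run of Algorithm 1 in which $\|g_k\|$ is a positive constant.

**Example 5.2 (without restarts).** We use the mechanism found by Dai and Yuan [4] for the CD method (see also [11]): overshooting in the line search makes $\|d_k\|$ grow geometrically.

Let $x_0=(-1,1)$. Let $\varphi$ be smooth, equal to $1$ near $x_0$, and zero outside the disc of radius $1/4$ about $x_0$. The function

$$f(x)=\tfrac12\|x\|^2-(b-1)\varphi(x)$$

satisfies H1 and H2, and equals $\frac12\|x\|^2$ near the closed unit disc. Run (2) with $\beta_k=\beta_k^{CD}$ and no restarts. We have $g_0=(-1,0)$. The step $\alpha_0=1$ satisfies (6) and (7), and gives $x_1=g_1=(0,1)$ and $d_1=(1,-1)$.

For $k\ge1$, put $z_k=-g_k^Tu_k$, so that $z_1^2=1/2$, and take $s_k=1.4z_ku_k$. If $\|x_k\|\le1$ and $z_k>0$, then

$$\|x_{k+1}\|^2=\|x_k\|^2-0.84z_k^2,\qquad g_{k+1}=x_{k+1},\qquad g_{k+1}^Tu_k=0.4z_k.$$

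Thus (6) and (7) hold. Moreover $d_{k+1}=-g_{k+1}+\|g_{k+1}\|^2u_k/z_k$, so

$$g_{k+1}^Td_{k+1}=-0.6\|g_{k+1}\|^2,\qquad\|d_{k+1}\|^2=0.2\|g_{k+1}\|^2+\frac{\|g_{k+1}\|^4}{z_k^2}.$$

Hence $0<z_{k+1}\le0.6z_k$, and the construction continues. For all $k\ge1$,

$$\|g_k\|^2\ge1-0.84\cdot\frac{1/2}{1-0.36}=\frac{11}{32}.$$

Sufficient descent holds throughout, yet the gradients stay away from zero and $\|d_k\|\to\infty$.

This run also obeys rule (5) with $\theta_k=1$. For $k=0$ the denominator in (5) vanishes. For $k\ge1$ it equals $\|g_{k+1}\|^2-0.56z_k^2\ge11/32-0.28>0$, while the numerator is $-g_{k+1}^Tg_k-0.4\|g_{k+1}\|^2-0.56\,t z_k^2<0$. In both cases the rule gives $\lambda_k=0$, so $\beta_k^{\mathrm{HDYCDHS}}=\beta_k^{CD}$.

## 6. Conclusions

The convergence theorem of [12] holds under that paper's standing assumptions, for its whole range $0<\delta\le\sigma<5/11$ and for all convex weights. The hybrid formula enters only through $\beta_k\ge0$ and sufficient descent. The proof of Theorem 4.1 therefore applies, under H1 and H2, to every method (2) that has these two properties and uses strong Wolfe steps with Powell restarts.
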